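# Semantic Caching in Place: Dimension-Free Guarantees with No Memory Beyond the Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic cache lowers the cost of serving a large language model (LLM) by reusing the responses of similar queries. Existing guarantees for continuous query spaces rely on a learner that stores a net of the space and a history of queries, both far larger than the cache. We show that neither is needed. We study *in-place* policies, which hold at most $k$ queries and a few counters per entry, and which lose a query permanently when they evict it. In every metric space and for every query distribution, with known and slowly varying serving costs, an in-place policy pays at most $2+\epsilon$ times the cost of the best cache, plus an overhead independent of the horizon and the dimension. The factor 2 is optimal even with unlimited memory. An overhead polynomial in $k$ suffices for the factor $4+\epsilon$. When serving costs are unknown, $L$-Lipschitz and observed only through noisy LLM calls, we obtain the factor $O(L)$ with overhead $O(k\log^2 k)$. This factor is optimal up to a constant, and this overhead is optimal up to logarithms. All guarantees hold on every stationary stretch of a changing workload.

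## 1 Introduction

A semantic cache answers an LLM query with the stored response of a similar query. It saves an inference pass and pays for the mismatch between the two. With room for only $k$ responses and an unknown query distribution, the operator must learn which responses to keep.

Atalar et al. [1] formulated this problem over a continuous embedding space. Their learner covers the space with a net, estimates the weight of each cell, fits serving costs by kernel regression, and selects a cache by Reverse Greedy. Three difficulties remain.

First, the learner is much larger than the cache it manages: it keeps past queries, and its net can be exponential in the dimension. Second, its $\tilde O(\sqrt T)$ regret requires queries to concentrate around a bounded number of centers. Third, this regret is measured against $\alpha$ times the optimum, and the curvature-based factor $\alpha$ diverges as the net is refined. For uniform queries on $[0,1]$ with unit serving cost and linear mismatch, a grid of $m$ points has curvature at least $1-2/m^2$, which gives $\alpha=e^{\Omega(m^2)}$.

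We ask how well a cache can do when its own entries are the only queries it remembers. Such a cache cannot compare $k+1$ candidates. It must evict an entry before trying a replacement, and in a continuous space the evicted query never returns. Reserving a slot for experiments is not enough, because the best loss with $k-1$ entries can be arbitrarily larger than with $k$. To our knowledge, **we give the first constant-factor guarantees for a semantic cache that stores no queries beyond its $k$ entries.**

### 1.1 Related Work

**Semantic and Similarity Caching.** The framework of [1] extends the finite model of Liu et al. [2] and was itself extended to conversations in [3]. All three keep statistics for uncached candidates and use the curvature-based factor. For metric $k$-median on $m$ points, Reverse Greedy has ratio $O(\log m)$, but its ratio is not constant [4]. The closest work on small policies is by Neglia, Garetto and Leonardi [5], who ask whether optimal low-complexity similarity caches exist. Their popularity-unaware LRU variant reaches a local optimum on a finite catalog, in a limit and under two modeling approximations.

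**Clustering with Little Memory.** With uniform serving costs, cache design is a $k$-median problem. Streaming algorithms achieve constant factors by storing $k\,\mathrm{polylog}(n)$ points [6], $O(k)$ points in random order [7], or $O(kd)$ bits in dimension $d$ [8]. They use working space in addition to the $k$ centers. Ackerman and Dasgupta [9] exhibit limitations of incremental methods that have no extra clusters.

**Techniques We Build On.** Admitting a point with probability equal to its loss is Meyerson's rule [10]. We analyze it with the sampling arguments of [11, 12] and, for separated instances, the idea of [13]. We use the swap analysis of [14, 15] with sampled candidates, as in [16, 17]. The split into stable and unstable instances follows [18]. Our pruning uses the ball selection of Mettu and Plaxton [19]. Deletion followed by recentering inside balls appears in the offline algorithm of [20].

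### 1.2 Our Contributions

**(1) In-Place Caching Model** (Section 2). We bound the total cost of mismatches, LLM calls and insertions by $\alpha T\mathcal L^*+\beta$. Here $\mathcal L^*$ is the loss of the best cache in the whole space. The overhead $\beta$ does not depend on $T$, the dimension or the distribution.

**(2) Known Costs** (Section 3). For 1-Lipschitz costs we obtain $\alpha=2+\epsilon$ with $\beta=\epsilon^{-O(k)}$, and $\alpha=4+\epsilon$ with $\beta=(k/\epsilon)^{O(1/\epsilon^2)}$.

**(3) Unknown Costs** (Section 4). For $L$-Lipschitz costs we obtain $\alpha=O(L)$ with $\beta=O(k\log^2 2k)$. The main step is a repair procedure that contracts the loss of any poor cache without a spare slot.

**(4) Lower Bounds** (Section 5). Even with unlimited memory, every policy has $\alpha\ge2$ and $\beta\ge k$. With unknown costs, it has $\alpha\ge L/2$.

All proofs are in the appendix.

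## 2 System Model

### 2.1 LLM Serving System

**Queries and Mismatch Costs.** Queries lie in a separable metric space $(\mathcal X,d)$. Serving $x$ with the response of $u$ costs $\rho(x,u)=\phi(d(x,u))$. The known function $\phi$ is nondecreasing and concave, with $\phi(0)=0$, so $\rho$ satisfies the triangle inequality. An example is the clipped linear function $\min\{\zeta d,1\}$ of [1].

**Serving Costs and Feedback.** An LLM call on $x$ has an independent random cost in $[0,1]$ with mean $c(x)>0$. This cost is observed only if the call is made. Inserting a query into the cache requires an additional call on it. As in the online setting of [1], a policy can call or insert only queries that have already arrived.

*Assumption 1 (Lipschitz Costs).* For a known $L\ge1$, we have $|c(x)-c(y)|\le L\rho(x,y)$ for all $x,y$.

Uniform costs have $L=1$. For clipped linear mismatch and a cost that is $L_c$-Lipschitz in $d$, we can take $L=\max\{1,L_c/\zeta\}$.

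### 2.2 In-Place Semantic Caching

For a cache $M$ and a query distribution $f$, define
$$\ell(x,M)=\min\{c(x),\rho(x,M)\},\qquad \mathcal L(M)=\int\ell(x,M)\,df(x),\qquad \mathcal L^*=\inf_{M\subseteq\mathcal X,\ |M|\le k}\mathcal L(M).$$
On i.i.d. queries, no policy pays less than $\mathcal L^*$ per round in expectation, even if it knows $f$ and $c$.

**In-Place Policies.** A policy is *in place* if between rounds it stores at most $k$ query–response pairs and $O(k)$ numbers. It examines only the current query and the stored entries, and only through their costs and mismatch values. The numbers we store are counts, sums and ratios of these.

**Objective.** A policy is *$(\alpha,\beta)$-optimal* if the following holds on every instance. On any interval of $T$ rounds whose queries are i.i.d. from some $f$ and independent of the past,
$$\mathbb E[\text{total cost on the interval}]\le\alpha T\mathcal L^*+\beta .$$
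The policy is not told $f$ or the interval. In particular, its $\alpha$-regret with switching costs, as defined in [1], is at most $\beta$. On a workload with $S$ stationary segments, it pays overhead $S\beta$ against the best cache of each segment.

**Normalization.** Replacing $\rho$ by $L\rho$ only overcharges a policy, and it multiplies $\mathcal L^*$ by at most $L$. We therefore describe and analyze all algorithms with $L=1$. Then $\ell(\cdot,M)$ is 1-Lipschitz for every $M$.

## 3 In-Place Semantic Caching with Known Costs

Suppose that $c(x)$ is revealed when $x$ arrives, while $f$ is unknown. Each query is served by the cheaper of a call and the nearest entry. We use the following subroutines, in which $M$ is a subset of the current cache and $b=\lceil1/\epsilon\rceil$.

- `Draw(M)`: for each arriving $x$, with probability $\ell(x,M)$ insert $x$ into a free slot and return.
- `Measure(M, Λ)`: wait until the values $\ell(x,M)$ of the arriving queries sum to at least $\Lambda$. Return the number of rounds as the *score* of $M$.
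- `Seed(s)`: empty the cache, then run `Draw` on the current cache $s$ times.
- `Swap`: let $M$ be the result of `Seed(k − b)`, and repeat the following $I$ times. Fill the $b$ free slots by `Draw(M)`. Choose a uniformly random set $M'$ of $k-b$ entries. Measure $M$ and $M'$ with budget $\Lambda_1$, keep the higher-scoring one as $M$, and evict the rest.

**Algorithm 1** `Select-SC`

Repeat the following cycle forever.

1. Run a subroutine `Trial` $N$ times. Measure each resulting cache with budget $\Lambda$, and record the highest score $n^*$.
2. Run and measure up to $N'$ further trials, stopping at the first whose score is at least $n^*$.
3. If there is one, hold that cache by running `Measure` on it with budget $H$.

**Theorem 3.1 (Guarantee with Known Costs).** *Let $L=1$ and let $\epsilon$ be below a small absolute constant. For suitable trials and parameters, `Select-SC` is an in-place policy that is*

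*(a) $\big(2+\epsilon,\ \epsilon^{-O(k)}\big)$-optimal, or*

*(b) $\big(4+\epsilon,\ (k/\epsilon)^{O(1/\epsilon^2)}\big)$-optimal.*

**Why the Horizon Disappears.** Stages end according to accumulated loss, not elapsed time. A poor cache is held briefly and a good cache for a long time, at the same cost. It therefore suffices to produce a good cache with some probability.

For the lemmas, fix a comparator $\mathcal O\subseteq\mathcal X$ with $|\mathcal O|\le k$ and a number $\mathrm{opt}>0$ with $\mathcal L(\mathcal O)\le\mathrm{opt}$. The theorems follow by letting $\mathrm{opt}\downarrow\mathcal L^*$.

**Lemma 3.2 (Selection).** *Suppose `Trial` starts by emptying the cache and, for every instance and comparator, returns loss at most $\alpha\,\mathrm{opt}$ with probability at least $\pi$. Suppose its expected remaining cost is at most $\Gamma_0$ from every state and for every query sequence. Then Algorithm 1, with suitable parameters, is $\big((1+O(\epsilon))\alpha,\ \mathrm{poly}(\Gamma_0,1/\pi,1/\epsilon)\big)$-optimal.*

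**Lemma 3.3 (Seeding).** *(a) `Seed(k)` returns loss at most $(2+4\epsilon)\mathrm{opt}$ with probability at least $(\epsilon^3/24)^k$.*

*(b) Suppose deleting any one point of $\mathcal O$ raises its loss by at least $\eta\,\mathrm{opt}$, where $0<\eta\le1$. Then `Seed(k)` returns loss at most $(4+2\epsilon)\mathrm{opt}$ with probability at least $(\epsilon/k)^{O(1/\eta)}$.*

**Lemma 3.4 (Local Search).** *Suppose $k>b$ and $|\mathcal O|\le k-b$. For suitable $I,\Lambda_1\le(k/\epsilon)^{O(b)}$, `Swap` returns loss at most $(4+O(\epsilon))\mathrm{opt}$ with probability at least $1/2$.*

The last two lemmas complement each other. If the comparator can spare $b$ entries, we use those slots for experiments. Otherwise its entries are all valuable, and seeding succeeds with inverse-polynomial probability.

## 4 In-Place Online Learning with Unknown Costs

We now let both $f$ and $c$ be unknown. We also reduce the overhead to nearly linear in $k$, by repairing a poor cache instead of waiting for a lucky trial.

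### 4.1 Online Learning Setup

The policy estimates $c$ only at its own entries. When it inserts $u$, it calls the LLM on $u$ until the realized costs sum to at least $\Lambda_0$. If this takes $N_u$ calls, it stores the *tag* $g_u=\Lambda_0/(4N_u)\le1/4$. These calls cost at most $\Lambda_0+1$ in total.

A query $x$ with nearest entry $u$ is served from the cache if $\rho(x,u)\le g_u$, and by the LLM otherwise. Its *charge* is the mismatch cost or the realized call cost, respectively. Charges are observed and lie in $[0,1]$.

### 4.2 Algorithm Design of `Repair-SC`

Let $\tau$ be a small absolute constant, and set
$$J=\lceil\log_2k\rceil,\qquad \Lambda=k/\tau^7,\qquad \Lambda_0=8\ln(20k(J+1)),\qquad H=k\log_2^2(2k).$$

**Algorithm 2** `Repair-SC`

Repeat the following cycle forever.

1. Empty the cache and **Refill**: insert each arriving query with probability equal to its charge, until the cache has $k$ entries.
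2. Perform $J$ *repairs*, each consisting of four stages.
   - **Observe.** Keep the cache $M$ fixed until the charges sum to at least $\Lambda$. For each entry $u$, record its number of reuses $W_u$ and their total charge $S_u$.
   - **Prune.** Keep only the set $P\subseteq M$ returned by Algorithm 3, with its radii $R_u$.
   - **Recenter.** For each $u\in P$, the first query in $B_u=\{x:\rho(x,u)\le R_u\}$ replaces $u$. Stop when the charges of this stage sum to at least $\Lambda$.
   - **Refill** as in step 1.
3. Hold the cache until the charges sum to at least $H$.

**Algorithm 3** `Prune`

For $j\in\{1,\dots,k\}$, put $R_u^{(j)}=4(S_u+\Lambda/j)/W_u$, which is infinite if $W_u=0$. The scan $\mathrm{Thin}(A,j,\kappa)$ visits $A$ in increasing order of $R^{(j)}_u$. It discards $u$ if $g_u\le\kappa R_u^{(j)}$, or if an entry already kept by this scan lies within $\kappa R_u^{(j)}$ of $u$.

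1. Without evicting anything, find the least $j$ for which $P_j=\mathrm{Thin}(M,j,3)$ has at least $k-j$ entries.
2. Run $\mathrm{Thin}(P_j,j,12)$, but stop discarding once only $k-j$ entries remain.
3. Return the remaining set $P$ and the radii $R_u=R_u^{(j)}$.

**Freeing Slots (Prune).** The scans evict entries that are redundant or of little value, and raise the expected loss by at most a constant factor. The survivors have well-separated balls.

**Moving Entries (Recenter).** Separation lets each survivor move to a random query in its ball without disturbing the others. If the cache is poor, nearly all survivors then lie close to distinct optimal centers.

**Covering the Rest (Refill).** The uncovered optimal clusters now barely outnumber the free slots, so sampling by loss reaches almost all of them.

### 4.3 Theoretical Results for `Repair-SC`

**Theorem 4.1 (Guarantee with Unknown Costs).** *There is an absolute constant $C$ such that, under Assumption 1, `Repair-SC` is an in-place $\big(CL,\ Ck\log^2(2k)\big)$-optimal policy.*

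**Comparison to the Net-Based Regret Bound.** The bound of [1] grows with $T$, the covering number and the kernel information gain. Theorem 4.1 involves none of these, and it needs neither clustered arrivals nor a kernel model. In exchange, we require concave mismatch and bounded realized costs. Our proof gives a very large $C$, which we have not optimized. A round takes $O(k)$ distance evaluations, and each pruning takes $O(k^3)$ time.

The theorem rests on two lemmas. Call a tag *accurate* if $c(u)/8\le g_u\le c(u)/2$.

**Lemma 4.2 (Tags).** *Each tag is accurate with probability at least $1-2e^{-\Lambda_0/8}$. If all tags in $M$ are accurate, the mean charge of $x$ lies in $[\ell(x,M),9\ell(x,M)]$, and it equals $\ell(x,M)$ on a reuse.*

**Lemma 4.3 (Contraction).** *Suppose every tag is accurate. There are absolute constants $\tau$ and $C_1$ such that one repair turns any full cache $M$ into a cache $M'$ with*
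$$\mathbb E\sqrt{\mathcal L(M')}\le\tfrac12\sqrt{\mathcal L(M)}+C_1\sqrt{\mathrm{opt}} .$$

## 5 Lower Bounds

**Theorem 5.1 (Limits of All Policies).** *Consider any $(\alpha,\beta)$-optimal policy, with unlimited memory and computation.*

*(a) Even with $c\equiv1$, we have $\alpha\ge2$ and $\beta\ge k$.*

*(b) With unknown costs, we have $\alpha\ge L/2$.*

Thus the in-place restriction does not change the best dimension-free ratio for known 1-Lipschitz costs. For unknown costs, it changes this ratio by at most a constant factor.

## 6 Conclusion

A semantic cache can learn a constant-factor solution in any dimension from its own contents, and can recover from each change of workload at cost $\tilde O(k)$. We leave open the best in-place ratio with polynomial overhead, which lies between 2 and 4. It also remains open whether a small ratio and nearly linear overhead can be achieved together.

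## References

[1] B. Atalar, X. Liu, J. Zuo, S. Wang, W. Chen, C. Joe-Wong. Continuous semantic caching for low-cost LLM serving. arXiv:2604.20021.

[2] X. Liu et al. Semantic caching for low-cost LLM serving: From offline learning to online adaptation. arXiv:2508.07675.

[3] B. Atalar, S. Beyene, X. Liu, C. Joe-Wong. Multi-turn semantic caching for low-cost LLM serving. arXiv:2611.01077.

[4] M. Chrobak, C. Kenyon, N. Young. The reverse greedy algorithm for the metric k-median problem. Inf. Process. Lett., 2006.

[5] G. Neglia, M. Garetto, E. Leonardi. Similarity caching: Theory and algorithms. arXiv:1912.03888.

[6] M. Charikar, L. O'Callaghan, R. Panigrahy. Better streaming algorithms for clustering problems. STOC 2003.

[7] H. Lang. Online facility location against a t-bounded adversary. SODA 2018.

[8] C. Guo et al. Adversarially robust streaming algorithms for (k,z)-clustering. arXiv:2611.07678.

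[9] M. Ackerman, S. Dasgupta. Incremental clustering: The case for extra clusters. NeurIPS 2014.

[10] A. Meyerson. Online facility location. FOCS 2001.

[11] D. Arthur, S. Vassilvitskii. k-means++: The advantages of careful seeding. SODA 2007.

[12] A. Aggarwal, A. Deshpande, R. Kannan. Adaptive sampling for k-means clustering. APPROX 2009.

[13] R. Jaiswal, N. Garg. Analysis of k-means++ for separable data. APPROX/RANDOM 2012.

[14] V. Arya et al. Local search heuristics for k-median and facility location problems. SIAM J. Comput., 2004.

[15] A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.

[16] S. Lattanzi, C. Sohler. A better k-means++ algorithm via local search. ICML 2019.

[17] L. Beretta, V. Cohen-Addad, S. Lattanzi, N. Parotsidis. Multi-swap k-means++. NeurIPS 2023.

[18] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson. A (2+ε)-approximation algorithm for metric k-median. STOC 2025.

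[19] R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[20] R. Ostrovsky, Y. Rabani, L. Schulman, C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. J. ACM, 2012.

## A Appendix

### A.1 Notation and Common Tools

Integrals are with respect to $f$. The letter $K$ denotes an absolute constant, independent of $\epsilon$ and $\tau$, that may change between occurrences.

Write $o(x)=\ell(x,\mathcal O)$ and $C_\perp=\{x:c(x)\le\rho(x,\mathcal O)\}$. Partition the other queries into *clusters* $C_a$ by their nearest center $a\in\mathcal O$. We may discard centers of empty mass, so that $w_a=f(C_a)>0$. Put $O_a=\int_{C_a}o$ and $\mathcal L_a(M)=\int_{C_a}\ell(\cdot,M)$, and likewise for $\perp$. For every $M$,
$$\mathcal L_a(M)\le O_a+w_a\ell(a,M),\qquad \mathcal L_\perp(M)\le O_\perp. \tag{1}$$

Almost surely, a stage runs forever only if it reaches a cache of zero loss. In that case we regard all later caches of the cycle as having zero loss and infinite score.

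**Lemma A.1 (Cycles).** *Suppose the expected remaining cost of a cycle is at most $\Gamma$ from every state and for every query sequence. Suppose that under $f$ a fresh cycle lasts at least $D$ rounds with probability at least $\pi$. Then the expected cost on an i.i.d. interval of $T$ rounds is at most $\Gamma+\Gamma(T/D+1)/\pi$.*

*Proof.* Extend the stream beyond the interval by further draws from $f$. At most $T/D+1$ cycles of length at least $D$ start in the interval. Each cycle that starts has this length with conditional probability at least $\pi$. So at most $(T/D+1)/\pi$ cycles start, in expectation. One further cycle may be in progress when the interval begins. □

A *draw* relative to $M$ is a sample whose density with respect to $f$ is proportional to some $q$ with $\ell(\cdot,M)\le q\le\lambda\ell(\cdot,M)$. We have $\lambda=1$ in Section 3, and $\lambda=9$ in Section 4 when tags are accurate. The expected serving cost while waiting for one draw is at most 1 for any query sequence, since it is bounded by the expected number of admissions.

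**Lemma A.2 (Filling Free Slots).** *Add $s\ge1$ successive draws to a cache $Q$, each relative to the current cache, obtaining $Q'$. Initially declare $C_\perp$ and some clusters* covered, *with total loss $Z$ under $Q$, leaving at most $s+\omega$ clusters uncovered. A draw in an uncovered cluster covers it, and any other draw is* wasted. *Let $\bar Z$ be $Z$ plus the loss of each newly covered cluster just after it is covered. Let $y,v>0$.*

*(a) $\mathbb E\bar Z\le Z+4\lambda\sum_{a\in\mathcal O}O_a$. This also holds if each draw is conditioned to land in an uncovered cluster.*

*(b) The number $\omega'$ of draws wasted while the loss exceeds $y$ satisfies $\mathbb E\omega'\le\lambda s\,\mathbb E\bar Z/y$. If $\mathcal L(Q')>y$, at most $\omega+\omega'$ clusters end uncovered.*

*(c) The clusters that end uncovered with loss above $v$ have expected total loss at most $\lambda\mathcal L(Q)^2/(sv)$.*

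*(d) If $Q=\emptyset$ and $s\ge|\mathcal O|$, then $\mathcal L(Q')\le Ks\,\mathrm{opt}$ with probability at least $0.9$.*

*Proof.* (a) This is the argument of [11]. Condition on a draw landing in $C_a$. Let $\ell$ and $\mathcal L_a$ refer to the current cache, and put $\bar\rho(x)=w_a^{-1}\int_{C_a}\rho(x,\cdot)$. The Lipschitz property gives $\ell(x)\le\mathcal L_a/w_a+\bar\rho(x)$. After adding $x$, the cluster has loss $N(x)\le\min\{\mathcal L_a,\,w_a\bar\rho(x)\}$. Hence $\ell(x)N(x)\le2\mathcal L_a\bar\rho(x)$. The conditional density is at most $\lambda\ell/\mathcal L_a$, so $\mathbb EN\le2\lambda\int_{C_a}\bar\rho\le4\lambda O_a$. Each cluster is covered at most once, and we sum over clusters.

(b) Losses only decrease, so the covered loss never exceeds $\bar Z$. A draw is wasted with conditional probability at most $\lambda$ times the covered loss divided by the total loss. Every other draw covers a new cluster.

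(c) While a cluster is uncovered with loss above $v$, each draw hits it with probability at least $v/(\lambda\mathcal L(Q))$. It ends in that state with probability at most $e^{-sv/(\lambda\mathcal L(Q))}\le\lambda\mathcal L(Q)/(sv)$. Multiply by its initial loss and sum.

(d) Initially cover only $C_\perp$, so that $\omega=0$ and $\mathbb E\bar Z\le36\,\mathrm{opt}$. If $\mathcal L(Q')>y$, then $\omega'\ge1$ or $\bar Z>y$. Take $y=Ks\,\mathrm{opt}$ and apply Markov's inequality. □

### A.2 Proofs for `Select-SC`

Let $n$ be the score from `Measure(M, Λ)`. Variables in $[0,1]$ have variance at most their mean. Chebyshev's inequality therefore gives, for $\delta\le1/2$ and $\delta\Lambda\ge2$,
$$\Pr\big[\,|n\mathcal L(M)-\Lambda|>\delta\Lambda\,\big]\le K/(\delta^2\Lambda). \tag{2}$$
The expected cost of the measurement is at most $\Lambda+1$.

**Proof of Lemma 3.2.** Set
$$N=\lceil1/(\epsilon\pi)\rceil,\quad N'=\lceil N/\epsilon\rceil,\quad \Lambda=(N+N')/\epsilon^3,\quad H=(N+N')(\Gamma_0+\Lambda+1)/\epsilon .$$
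The expected remaining cost of a cycle is at most $(1+\epsilon)H+1$.

Imagine running all $N+N'$ trials. Their outcomes and scores are i.i.d. Each of the following events fails with probability $O(\epsilon)$.

- One of the first $N$ trials has loss at most $\alpha\,\mathrm{opt}$.
- Every measurement is accurate to a factor $1\pm\epsilon$, by (2).
- One of the last $N'$ scores is at least $n^*$. By exchangeability, this fails with probability at most $N/(N+N')$.

On these events the held cache has loss at most $(1+O(\epsilon))\alpha\,\mathrm{opt}$. Applying (2) to the hold, the cycle lasts at least $(1-O(\epsilon))H/(\alpha\,\mathrm{opt})$ rounds with probability $1-O(\epsilon)$. Lemma A.1 gives the claim, with overhead $O(H)$. □

For the next two proofs, fix a slack $\sigma\ge0$ and put
$$r_a=\big((1+\epsilon)O_a+\sigma\big)/w_a,\qquad G_a=\{x\in C_a:o(x)\le r_a\}.$$
Markov's inequality gives $f(G_a)\ge\epsilon w_a/2$. Call $a$ *served* by $M$ if $\ell(a,M)\le(1+\epsilon)r_a$. Adding any point of $G_a$ serves $a$. If $a$ is unserved, then $\ell(x,M)\ge\ell(a,M)-r_a\ge\epsilon\ell(a,M)/2$ on $G_a$. Hence
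$$\Pr[\text{a draw relative to }M\text{ lands in }G_a]\ge\frac{\epsilon^2w_a\ell(a,M)}{4\mathcal L(M)}. \tag{3}$$

**Proof of Lemma 3.3.** (a) Take $\sigma=0$. By (1),
$$\mathcal L(M)\le(2+3\epsilon)\mathrm{opt}+\sum_{a\text{ unserved}}w_a\ell(a,M).$$
While $\mathcal L(M)>(2+4\epsilon)\mathrm{opt}$, the sum is at least $\epsilon\mathcal L(M)/6$. By (3), the next draw then serves a new center with probability at least $\epsilon^3/24$. At most $k$ such draws are needed.

(b) Consider the process in which each draw is conditioned to land in an uncovered cluster. Stop it when the loss is at most $(4+2\epsilon)\mathrm{opt}$ or the uncovered loss is zero. By Lemma A.2(a), the event $E=\{\bar Z\le(4+\epsilon)\mathrm{opt}\}$ has probability at least $\epsilon/5$ in this process. On $E$, the final loss is at most $(4+2\epsilon)\mathrm{opt}$.

Consider a step with cache $Q$ and $h$ uncovered clusters, and let $\mathcal O'$ be the centers of the covered clusters. If $u\in Q$ lies in $C_a$, then
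$$\rho(x,a)\le\rho(x,u)+o(u)\le2\rho(x,u)+o(x).$$
Thus $\mathcal L(\mathcal O')\le2\mathcal L(Q)+\mathcal L(\mathcal O)$. Deleting several centers costs at least the sum of their individual deletion costs, so $\mathcal L(\mathcal O')\ge\mathcal L(\mathcal O)+h\eta\,\mathrm{opt}$. It follows that $\mathcal L(Q)\ge h\eta\,\mathrm{opt}/2$.

Along a path in $E$, an unconditioned draw therefore lands in an uncovered cluster with probability at least
$$1-\frac{(4+\epsilon)\mathrm{opt}}{\mathcal L(Q)}\ge\max\Big\{\frac\epsilon6,\ 1-\frac{10}{h\eta}\Big\}.$$
Each value $h\le k$ occurs at most once. The product of these probabilities is at least $(\epsilon/6)^{20/\eta}(ek)^{-20/\eta}$. This product is the likelihood ratio of the true process to the conditioned one, and later draws can only lower the loss. Multiplying by $\epsilon/5$ proves the claim. □

**Proof of Lemma 3.4.** Let $|M|=k-b$, and suppose that
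$$\mathcal L(M)\ge(4+5\epsilon)\mathrm{opt}/(1-3\epsilon). \tag{4}$$
Take $\sigma=\epsilon\mathcal L(M)/k$.

*Step 1: Test swaps.* Assign each center $a$ to its nearest entry, or to $\perp$ if $c(a)\le\rho(a,M)$. Call an entry *idle* if it receives no center. Group each entry that receives $h\ge1$ centers with those centers and $h-1$ idle entries. Group each center assigned to $\perp$ with one idle entry. These groups can be made disjoint because $|\mathcal O|\le|M|$.

A group with $h\le b$ centers gives one swap of weight 1, which opens all its centers and closes all its entries. A larger group gives a swap of weight $1/(h-1)$ for each pair of a center and an idle entry. Each center is opened with total weight 1. Each entry is closed with total weight at most $1+\epsilon$. The total weight of all swaps is at most $k$.

To open an unserved center $a$, add any point of $G_a$. To open a served center, add back its assigned entry, if it has one. The resulting set has at most $|M|$ entries and serves every opened center.

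*Step 2: Some swap improves the loss.* By (1), an opened cluster has new loss at most $O_a+(1+\epsilon)w_ar_a$. If a center $a$ is not opened, its assigned entry is not closed. A query $x\in C_a$ that loses its nearest entry then pays at most $o(x)+\ell(a,M)\le\ell(x,M)+2o(x)$. The same bound holds on $C_\perp$. The weighted sum of these upper bounds on the change in loss is at most
$$(2+3\epsilon)\mathrm{opt}+2\epsilon\mathcal L(M)-\mathcal L(M)+2(1+\epsilon)\mathrm{opt}\le-\epsilon\mathcal L(M),$$
where we used (4). So some swap multiplies the loss by at most $1-\epsilon/k$, whichever points of the sets $G_a$ it uses.

By (3), each required $G_a$ is hit with probability at least $\epsilon^3/(4k)$. There are at most $k^b$ choices of $M'$. An iteration therefore proposes such an improvement with probability at least $p_0=(\epsilon^3/(4k^2))^b$.

*Step 3: Iteration.* By Lemma A.2(d), the initial loss is at most $Kk\,\mathrm{opt}$ with probability at least $0.9$. Set $I_0=\lceil(k/\epsilon)\ln(Kk)\rceil$, $I=\lceil10I_0/p_0\rceil$ and $\delta=\epsilon/(6I)$. By Markov's inequality, with probability at least $0.9$ either (4) fails at some time or $I_0$ improvements are proposed.

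By (2), a budget $\Lambda_1=O(I/\delta^2)$ makes all measurements accurate to $1\pm\delta$ with probability at least $0.9$. Each iteration then keeps a set whose loss is at most $1+3\delta$ times the smaller of the two. These errors multiply to at most $1+\epsilon$. Hence $I_0$ improvements force (4) to fail, and from then on the loss stays below $(4+O(\epsilon))\mathrm{opt}$. □

**Proof of Theorem 3.1.** For (a), use `Seed(k)` as the trial and apply Lemmas 3.2 and 3.3(a). This also proves (b) when $k\le b$.

For $k>b$, let the trial be `Seed(k)` or `Swap`, each with probability $1/2$. Starting from $\mathcal O$, repeatedly delete a center whose deletion costs at most $\epsilon\,\mathrm{opt}/b$. Stop when at most $k-b$ centers remain or no such center exists. The new comparator has loss at most $(1+\epsilon)\mathrm{opt}$. In the first case Lemma 3.4 applies to it. In the second, Lemma 3.3(b) applies with $\eta=\epsilon/(2b)$.

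In both cases the trial returns loss at most $(4+O(\epsilon))\mathrm{opt}$ with probability at least $(\epsilon/k)^{O(1/\epsilon^2)}$. Its expected cost is $(k/\epsilon)^{O(1/\epsilon)}$. Apply Lemma 3.2 and rescale $\epsilon$. □

### A.3 Proofs for `Repair-SC`

**Proof of Lemma 4.2.** By multiplicative Chernoff bounds, each of the events $N_u<\Lambda_0/(2c(u))$ and $N_u>2\Lambda_0/c(u)$ has probability at most $e^{-\Lambda_0/8}$. Outside them the tag is accurate.

Let $u$ be the entry nearest to $x$, and let $r=\rho(x,u)$. If $r\le g_u$, then $c(x)\ge2g_u-r\ge r$, so the charge is $r=\ell(x,M)$. Otherwise $c(x)\le8g_u+r\le9r$, so the mean charge $c(x)$ lies in $[\ell(x,M),9\ell(x,M)]$. For an empty cache, the mean charge is $c(x)=\ell(x,\emptyset)$. □

**Lemma A.3 (Pruning).** *Suppose the tags are accurate. Let $j$ be the index chosen by Algorithm 3, and let $s=k-|P|$.*

*(a) Either $s=j$, or $j=1$ and $s=0$.*

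*(b) Every $u\in P$ has $c(u)>6R_u$, and distinct $u,v\in P$ have $\rho(u,v)>3\max\{R_u,R_v\}$.*

*(c) $\sum_{u\in M\setminus P}W_u\,\ell(u,P)\le K\Lambda$.*

*Proof.* (a) The index exists because $j=k$ qualifies, and $s\le j$ always. Suppose $j\ge2$. Then $|P_{j-1}|\le k-j$ and $R^{(j-1)}_u\le2R_u$. Let $P''$ be the result of running the second scan to completion. Each $u\in P''$ has $g_u>12R_u$, so its tag does not discard it from $P_{j-1}$. It therefore lies within $6R_u$ of a member of $P_{j-1}$. Distinct $u,v\in P''$ are more than $12\max\{R_u,R_v\}$ apart, so these members are distinct. Thus $|P''|\le k-j$, and the second scan stops at exactly $k-j$ entries.

(b) The first scan ensures both properties, since $c(u)\ge2g_u$.

(c) Since $c(v)\le8g_v$, an entry $v$ discarded by the second scan has $\ell(v,P)\le96R_v$. An entry $u$ discarded by the first scan either has $c(u)\le24R_u$, or lies within $3R_u$ of some $v\in P_j$ with $R_v\le R_u$. Hence every discarded entry has $\ell(u,P)\le99R_u$. Entries with $W_u=0$ contribute nothing. The sum is therefore at most $396\big(\sum_uS_u+s\Lambda/j\big)\le396(2\Lambda+1)$. □

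**Proof of Lemma 4.3.** Write $\mathcal L=\mathcal L(M)$, which we may assume is positive. Let $\theta=\Lambda/j$, let $n$ be the length of Observe, and let $Q$ be the cache after Recenter.

*Step 1: Accuracy of the counters.* Let $V_u$ be the set of queries for which $M$ reuses $u$. Put $p_u=f(V_u)$ and $F_u=\int_{V_u}\rho(\cdot,u)$.

For i.i.d. $X_i\in[0,1]$ with mean $\mu$, both $\exp(t\mu/2-\sum_{i\le t}X_i)$ and $\exp(\sum_{i\le t}X_i-2t\mu)$ are supermartingales. By Ville's inequality, there are nonnegative variables $Y_u,Y_u',Y_u''$, each exceeding $y$ with probability at most $e^{-y}$, such that
$$np_u\le2W_u+2Y_u,\qquad W_u\le2np_u+Y_u',\qquad nF_u\le2S_u+2Y_u''. \tag{5}$$

The mean charge per round lies in $[\mathcal L,9\mathcal L]$. Wald's identity gives $\mathbb En\le2\Lambda/\mathcal L$. A Chernoff bound gives $\Pr[n\le y\Lambda/(9\mathcal L)]\le(ey)^\Lambda$. Since $\Lambda\ge4$, it follows that $\mathbb En^{-2}\le K\mathcal L^2/\Lambda^2$.

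On $V_u$ we have $\ell(x,P)\le\ell(x,M)+\ell(u,P)$. Outside all the sets $V_u$, we have $\ell(x,P)\le c(x)\le9\ell(x,M)$. By (5) and Lemma A.3(c),
$$\mathcal L(P)\le9\mathcal L+K\Big(\Lambda+\sum_uY_u\Big)\Big/n .$$
Using $k\le\Lambda$ and Cauchy–Schwarz, we obtain
$$\mathbb E\mathcal L(P)\le K\mathcal L,\qquad \mathbb E[n\mathcal L(P)]\le K\Lambda. \tag{6}$$

For $u\in P$ we have $R_u\le1$. Markov's inequality and (5) give
$$nR_uf(B_u)\ge nR_up_u-nF_u\ge2\theta-Y_u'/2-2Y_u''.$$
Call $u$ *light* if $nR_uf(B_u)<\theta$. A light entry has $Y_u'/2+2Y_u''>\theta$. Since $j\theta=\Lambda$,
$$\mathbb E[\#\text{light}/j]\le3k/\Lambda=3\tau^7. \tag{7}$$

*Step 2: Recentering at most doubles the expected loss.* Condition on Observe. For $u\in P$ with $f(B_u)>0$, let $u'$ be the first later query in $B_u$, whether or not it arrives before the stage ends. Its law is $f$ conditioned on $B_u$. If $f(B_u)=0$, put $u'=u$. By Lemma A.3(b), the balls are disjoint and $\ell(x,P)=\rho(x,u)$ on $B_u$.

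A query $x$ with $\ell(x,P)=c(x)$ cannot become more expensive. Otherwise, let $u$ be its nearest entry in $P$. Throughout the stage, its loss is at most $\ell(x,P)+\rho(u,u')$. If $x\notin B_u$, the added term is at most $R_u\le\ell(x,P)$. On $B_u$, the added term has expected integral $\int_{B_u}\ell(\cdot,P)$.

So the losses of all caches in this stage are bounded by one random variable of conditional mean at most $2\mathcal L(P)$. Refill only lowers the loss, and hence
$$\mathbb E\mathcal L(M')\le\mathbb E\mathcal L(Q)\le K\mathcal L. \tag{8}$$
If $\mathrm{opt}>\tau^{13}\mathcal L$, this proves the lemma with $C_1=\sqrt{K/\tau^{13}}$. From now on, assume $\mathrm{opt}\le\tau^{13}\mathcal L$.

*Step 3: Almost all survivors settle.* Call $u\in P$ *settled* if it was replaced during the stage and $o(u')\le\tau^7R_u$. Let $\omega$ be the number of unsettled entries.

By Step 2, the first $\lfloor\tau n\rfloor$ rounds of the stage have conditional expected charge at most $18\tau n\mathcal L(P)$. By (6) and Markov's inequality, the stage lasts at least $\tau n$ rounds except with probability $K\tau$. When it does, each unsettled entry is light or falls in one of two classes.

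- It is not light, and its ball is missed for $\lceil\tau n\rceil$ rounds. Since $f(B_u)\ge\theta/n$, this has conditional probability at most $e^{-\tau\theta}\le1/(\tau\theta)$. The number of such entries, divided by $j$, has mean at most $k/(\tau\Lambda)=\tau^6$.
- It is not light, and $o(u')>\tau^7R_u$. This has conditional probability at most $\int_{B_u}o\,/(\tau^7R_uf(B_u))\le n\int_{B_u}o\,/(\tau^7\theta)$. The number of such entries, divided by $j$, has mean at most $\mathbb E[n]\,\mathrm{opt}/(\tau^7\Lambda)\le2\tau^6$.

Together with (7), Markov's inequality gives
$$\Pr[\omega>\tau^5j]\le K\tau. \tag{9}$$

*Step 4: Settled entries cover distinct clusters cheaply.* If $u$ is settled, then $c(u')>5R_u>o(u')$. So $u'$ lies in a cluster $C_{a(u)}$ and not in $C_\perp$. For distinct settled $u,v$,
$$\rho(u',v')>\max\{R_u,R_v\}\ge o(u')+o(v'),$$
so $a(u)\ne a(v)$. Declare these clusters and $C_\perp$ covered. There are $k-s-\omega$ settled entries, so at most $s+\omega$ clusters are uncovered.

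Let $u$ be settled and $x\in C_{a(u)}\setminus B_u$. Then $R_u<\rho(x,u)\le o(x)+2R_u$. By Lemma A.3(b), both $c(x)$ and $\rho(x,P\setminus\{u\})$ are at least $R_u-o(x)$. Hence $R_u\le\ell(x,P)+o(x)$, and so $o(u')\le\tau^7(\ell(x,P)+o(x))$.

On $C_{a(u)}$ we have $\ell(x,Q)\le o(x)+o(u')$. Integrating separately inside and outside $B_u$, the covered loss satisfies
$$Z\le\mathrm{opt}+\sum_{u\in P}f(B_u)\,o(u')+\tau^7\big(\mathcal L(P)+\mathrm{opt}\big).$$
The middle sum has conditional mean $\sum_u\int_{B_u}o\le\mathrm{opt}$. By (6),
$$\mathbb EZ\le K\tau^7\mathcal L. \tag{10}$$

*Step 5: Refill.* If $s=0$, then $j=1$. The event $\omega\le\tau^5j$ then forces $\omega=0$, and so $\mathcal L(M')=Z$. In this case put $\bar Z=Z$.

If $s\ge1$, then $s=j$. Condition on the history up to the end of Recenter, and apply Lemma A.2 with $y=\tau\mathcal L$ and $v=\mathcal L/(\tau^4s)$. By (8)–(10) and Markov's inequality, all of the following hold except with probability $K\tau$, the last two being needed only when $s\ge1$.

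- $\mathcal L(Q)\le\mathcal L/\tau$ and $\omega\le\tau^5j$.
- $\bar Z\le\tau\mathcal L$, since $\mathbb E\bar Z\le K\tau^7\mathcal L$.
- $\omega'\le\tau^5s$, since $\omega'/s$ has mean at most $K\tau^6$.
- The clusters that end uncovered with loss above $v$ have total loss at most $\tau\mathcal L$. Indeed, when $\mathcal L(Q)\le\mathcal L/\tau$, this total has conditional mean at most $9\tau^2\mathcal L$.

Then either $\mathcal L(M')\le\tau\mathcal L$, or
$$\mathcal L(M')\le\bar Z+\tau\mathcal L+(\omega+\omega')v\le4\tau\mathcal L.$$
Applying Cauchy–Schwarz and (8) on the failure event, we obtain
$$\mathbb E\sqrt{\mathcal L(M')}\le\sqrt{4\tau\mathcal L}+\sqrt{K\tau\cdot K\mathcal L}.$$
This is at most $\frac12\sqrt{\mathcal L}$ when $\tau$ is a sufficiently small absolute constant. □

**Proof of Theorem 4.1.** A cycle makes at most $k(J+1)$ insertions. From every state, and whether or not the tags are accurate, its expected remaining cost is at most
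$$\Gamma=k(J+1)(\Lambda_0+2)+2J(\Lambda+1)+H+1=O(H).$$

Couple a fresh cycle with one in which each inaccurate tag is immediately replaced by $c(u)/4$. By Lemma 4.2, the two agree with probability at least $0.9$.

In the corrected cycle, Lemma A.2(d) shows that the first cache has loss at most $Kk\,\mathrm{opt}$ with probability at least $0.9$. Given such a cache, $J$ applications of Lemma 4.3 show that the held cache $M_J$ satisfies
$$\mathbb E\sqrt{\mathcal L(M_J)}\le2^{-J}\sqrt{Kk\,\mathrm{opt}}+2C_1\sqrt{\mathrm{opt}}.$$
So $\mathcal L(M_J)\le C_2\,\mathrm{opt}$ with probability at least $0.9$, for an absolute constant $C_2$. The mean charge during the hold is then at most $9C_2\,\mathrm{opt}$. By Markov's inequality, the hold lasts at least $D=H/(90C_2\,\mathrm{opt})$ rounds with probability at least $0.9$.

The true cycle therefore lasts at least $D$ rounds with probability at least $0.6$. Lemma A.1 bounds the expected cost by $O(T\,\mathrm{opt}+H)$. Undoing the normalization of Section 2.2 multiplies the ratio by $L$. □

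### A.4 Proof of Theorem 5.1

Take $\phi(r)=\min\{r,1\}$ and consider the first $T$ rounds.

(a) Let $c\equiv1$. Take a star with $N$ leaves at distance $1/2$ from its hub, and let $f$ be uniform on the leaves. Caching the hub gives $\mathcal L^*\le1/2$. A policy can store only leaves, so the first arrival of each leaf costs 1 however it is served. The expected cost is thus at least $T(1-T/N)$. Letting $N\to\infty$ and then $T\to\infty$ gives $\alpha\ge2$. With $N=k$ instead, $\mathcal L^*=0$ while the cost is eventually at least $k$, so $\beta\ge k$.

(b) Take $N$ equally likely queries at pairwise distance $1/L$. Independently for each, set $c(x)=1$ with probability $1/L$, and $c(x)=1/L^2$ otherwise. Assumption 1 holds, and $\mathbb E\mathcal L^*\le\mathbb E\min\{c(x),1/L\}\le2/L^2$.

When a query first arrives, its cost is independent of everything the policy has seen. A reuse costs $1/L$, and a call costs at least $1/L$ in expectation. Averaging the guarantee over instances gives
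$$T(1-T/N)/L\le2\alpha T/L^2+\beta .$$
Letting $N\to\infty$ and then $T\to\infty$ gives $\alpha\ge L/2$. □
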